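# Learning Anchored PCFGs of Arbitrary Ambiguity in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Fijalkow (2020) gave a consistent estimator for anchored probabilistic context-free grammars (PCFGs). It requires two further conditions, one of which restricts ambiguity, and it has no bound on the amount of data needed. We show that anchors alone suffice to learn the distribution over strings, in total variation, with quasi-polynomial time and data. The binary productions are arbitrary, so sentences may have exponentially many parses. The result extends to all PCFGs with a well-conditioned lexical matrix, to anchors that are phrases, and to every PCFG with at least as many terminals as nonterminals once its lexical parameters are slightly perturbed. For the class of Clark and Fijalkow we also recover the grammar, in time quasi-polynomial in a margin parameter.

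## 1 Introduction

We study the problem of learning a PCFG from independent samples of its sentences, without derivation trees or queries. Some assumption is needed, because even probabilistic finite automata can encode noisy parities (Kearns et al., 1994). Clark and Fijalkow (2020) proposed *anchoring*: each nonterminal produces some word that no other nonterminal produces. Combining this with local unambiguity and strict upward monotonicity, they proved that the grammar is recovered in the limit.

This leaves open whether anchors make learning computationally feasible. Their estimator waits for particular whole sentences to recur, which can take exponentially long. Their simulations use grammars that contain every production and fall outside their theorem. Their corpus study finds categories that have no anchor word.

Our main result covers these situations under one linear condition. For anchored grammars it reads as follows.

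> If each nonterminal produces an anchor with probability at least $p$, then the distribution over sentences of length at most $L$ can be learned to within $\epsilon$ in time $(L|\Sigma|/p\epsilon)^{O(\log^5 L)}$, where $\Sigma$ is the vocabulary.

The guarantee has to concern strings. Take $S\to AY\mid XC$, $X\to AB$ and $Y\to BC$, with an anchor for every nonterminal. Probability can be moved between the two bracketings of $abc$ without changing the distribution over strings.

This ambiguity is also the main technical obstacle. A constituent is either a left or a right child, so outside probabilities satisfy a recursion with a left half and a right half. Only the sum is observed, and errors in the two halves may cancel. We show that they can cancel only in ways that the learner can check by sampling. It follows that evidence against a hypothesis which depends in an unknown way on $m$ words can be converted, at polynomial loss, into evidence which depends in an unknown way on $m/2$ words. After $\log L$ rounds nothing unknown remains.

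Section 3 uses this argument to show that every inaccurate hypothesis can be refuted. Section 4 turns refutations into a learning algorithm. Section 5 recovers the grammar itself, and Section 6 considers the linguistic scope of the condition.

## 2 Definitions

Let $\Sigma$ be a finite set of terminals and $\lambda$ the empty string. For a context $c=(l,r)$ write $c[u]=lur$. For $w\in\Sigma^n$ and an interval $J\subseteq[n]$, let $w_J$ be the substring at $J$ and $w\setminus J$ its context. An empty interval sits at a specified gap between positions.

### 2.1 PCFGs

The target is a PCFG in Chomsky normal form with nonterminals $V$, start symbol $S$, parameters $\theta$ and string distribution $\mathbb P$. Absent productions have parameter zero. The inside value $I_A(u)$ is the probability that $A$ derives $u$, and we assume $\sum_uI_A(u)=1$. The outside value $O_A(l,r)$ is the total score of the partial trees with root $S$ and yield $lAr$. Put

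$$I^-_{AB}=\sum_C\theta(A\to CB)I_C,\qquad I^+_{AB}=\sum_C\theta(A\to BC)I_C .$$

For $b\in\Sigma$ we have

$$\mathbb P(c[b])=\sum_B\theta(B\to b)\,O_B(c),\tag{1}$$

and for $lr\ne\lambda$ we have

$$O_B(l,r)=\sum_A\Big(\sum_{l=l'y}O_A(l',r)I^-_{AB}(y)+\sum_{r=yr'}O_A(l,r')I^+_{AB}(y)\Big).\tag{2}$$

The learner is given $L\ge2$, $\epsilon,\delta\in(0,1)$, a bound on $|V|$, and the set $\Gamma$ and number $\kappa\ge1$ of Condition 3.1 below. Here $\Gamma\supseteq\Sigma$ is a finite set of nonempty strings of length at most $k\le L$. Set

$$N=\frac{L\,|V|\,|\Gamma|\,\kappa\log_2(2/\delta)}{\epsilon},\qquad D=\lfloor\log_2L\rfloor+1,\qquad \bar L=L+kD .$$

We write $a\lesssim b$ for $a\le N^{O(1)}b$. All implied constants are absolute.

### 2.2 Measures

Measures are nonnegative unless called signed. We write $\langle\mu,g\rangle=\sum_w\mu(w)g(w)$, $\|\mu\|$ for the $\ell_1$ norm, and $\mu|_Z$ for the marginal on a set $Z$ of positions. A kernel $\Pi$ is a real matrix, acting on measures as $\mu\Pi$ and on functions as $\Pi g$. Its entrywise absolute value is $|\Pi|$.

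For $1\le n\le\bar L$, let $\mathbb P_n$ be the restriction of $\mathbb P$ to $\Sigma^n$, and define the substring measure

$$\mathbb F_n(u)=\frac1{2\bar L}\sum_{l,r:\ |lur|\le2\bar L}\mathbb P(lur)\qquad(u\in\Sigma^n).$$

Let $\mathbb F_0$ be the unit mass on $\lambda$. These measures have mass at most 1. They can be sampled from the data, with a draw failing with the missing probability.

A strictly positive measure on strings is *$t$-tractable* if it can be evaluated in time $t$, and any value of any marginal can be estimated within a factor $1\pm\alpha$ in time $t\alpha^{-O(D)}$. Its conditionals can then be sampled letter by letter to any desired total variation error (Jerrum et al., 1986).

We count real arithmetic at unit cost. Each randomized estimate is amplified, at a factor $N^{O(1)}$ in cost, to fail with probability at most $\exp(-N^{C})$ for a large constant $C$. When an estimate is used as a function of strings, we fix its random bits once. By a union bound over all estimates and all their arguments, every estimate below is correct with probability $1-\delta$. We assume this from now on.

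## 3 Testability

A *hypothesis* consists of tractable measures $Q_n,R_n$ of mass at most 2, for $1\le n\le\bar L$. They are meant to approximate $\mathbb P_n$ and $\mathbb F_n$, and they need not come from a grammar. Put $R_0=\mathbb F_0$ and $\Delta=\mathbb P-Q$.

### 3.1 A Structural Condition on Grammars

**Condition 3.1.** A PCFG is *linearly anchored* by $\Gamma$ with norm $\kappa$ if there are reals $x_{Av}$, with $\sum_{v\in\Gamma}|x_{Av}|\le\kappa$ for each $A$, such that for all contexts $c$

$$O_A(c)=\sum_{v\in\Gamma}x_{Av}\,\mathbb P(c[v]).$$

The learner does not know the coefficients.

**Lemma 3.1.** *Condition 3.1 holds with $\Gamma=\Sigma$ in each of the following cases.*

1. *Each $A$ has an anchor $a$ with $\theta(A\to a)\ge p$. Then $\kappa=1/p$.*
2. *The lexical matrix $(\theta(A\to b))_{A,b}$ has rank $|V|$ and least singular value $\sigma_{\min}$. Then $\kappa=\sqrt{|\Sigma|}/\sigma_{\min}$.*
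3. *The grammar is obtained from any PCFG with $|\Sigma|\ge|V|$ by adding independent uniform noise from $[0,\rho]$, $\rho\le1/|\Sigma|$, to every lexical parameter and renormalizing. Then $\kappa=4|V|^2/(\delta\rho)$, with probability $1-\delta$.*

*Proof.* Case 1 is immediate from Equation 1, and case 2 follows by applying the pseudoinverse to it.

For case 3, fix a $|V|\times|V|$ submatrix before renormalization. A unit vector orthogonal to all rows but one has a coordinate of size at least $|V|^{-1/2}$. So the remaining row is within distance $t$ of the span of the others with probability at most $2t\sqrt{|V|}/\rho$. Take $t=\delta\rho/(2|V|^{3/2})$. With probability $1-\delta$, every column of the inverse has Euclidean norm at most $1/t$. Renormalizing divides each row by at most 2. □

### 3.2 Defects

Fix $0<\eta<1$, to be chosen later. Call $A$ *frequent* if $\sum_{|lr|\le\bar L}O_A(l,r)\ge\eta$, and let $\sum'$ denote a sum over frequent nonterminals. Summing the inequality $O_A(c)I_A(y)\le\mathbb P(c[y])$ over contexts gives

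$$I_A(y)\lesssim\mathbb F_{|y|}(y)/\eta\qquad(A\text{ frequent},\ |y|\le\bar L).\tag{3}$$

Put $\Delta_A(c)=\sum_vx_{Av}\Delta(c[v])$. The *defects* measure how far $\Delta$ is from satisfying Equations 1 and 2. For $b\in\Sigma$, and for $B\in V$ with $lr\neq\lambda$, they are

$$H_b(c)=\Delta(c[b])-\sum\nolimits'_B\theta(B\to b)\Delta_B(c),$$

$$H_B(l,r)=\Delta_B(l,r)-\sum\nolimits'_A\Big(\sum_{l=l'y}\Delta_A(l',r)I^-_{AB}(y)+\sum_{r=yr'}\Delta_A(l,r')I^+_{AB}(y)\Big).$$

A *cut* is a pair $0\le i\le n\le\bar L-k$. Given a cut, we identify the contexts with $|l|=i$ and $|lr|=n$ with $\Sigma^n$. A *left piece* is an interval ending at $i$, and a *right piece* is an interval starting at $i+1$. The empty interval at the cut counts as both. For a function $g$ on strings and signed measures $\beta_{Jv}$ on $\Sigma^{|J|}$, write

$$(g*\beta)(w)=\sum_{\text{pieces }J}\ \sum_{v\in\Gamma}g\big((w\setminus J)[v]\big)\,\beta_{Jv}(w_J).$$

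**Lemma 3.2.** *On any cut, each defect equals $\Delta*\beta$ for some $\beta$ with $\|\beta_{Jv}\|\lesssim1$ and $|\beta_{Jv}|\lesssim\mathbb F_{|J|}/\eta$. Moreover, $Y=\mathbb P*\beta$ satisfies $\|Y\|\lesssim\eta$ and $0\le Y(c)\lesssim\sum_v\mathbb P(c[v])$.*

*Proof.* Expand each $\Delta_A$. The empty piece gets scalar coefficients of size $\lesssim1$. In $H_B$, a nonempty piece gets $-\sum'_Ax_{Av}I^\pm_{AB}$. By Equation 2,

$$O_A(l,r)I^-_{AB}(y)\le O_B(ly,r)\le\sum_v|x_{Bv}|\,\mathbb P(lyvr).$$

Summing over $|lr|\le\bar L$ gives $\eta I^-_{AB}(y)\le2\bar L\kappa\,\mathbb F_{|y|}(y)$ for frequent $A$. The same holds for $I^+_{AB}$.

By Condition 3.1, $Y$ is the part of the right-hand side of Equation 1 or 2 that comes from infrequent nonterminals. Its mass is at most $2|V|\eta$, and it is bounded by the left-hand side. □

### 3.3 Projections

Fix a cut. For a piece $J$, a string $v\in\Gamma$ and $y\in\Sigma^{|J|}$, define

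$$e_{Jvy}(w)=\mathbf 1[w_J=y]\,Q\big((w\setminus J)[v]\big),\qquad \omega_J(c)=\frac1{2|\Gamma|}\sum_{v}Q(c[v]).$$

Thus $\omega_J$ is a measure of mass at most 1 on the contexts of $J$, and $Q*\beta=\sum_{J,v,y}\beta_{Jv}(y)e_{Jvy}$. We will construct a kernel that nearly fixes all the left measures $e_{Jvy}$ while resampling everything to the right of the cut.

We use the following result of Awerbuch and Kleinberg (2008). Suppose we can maximize linear functions over a compact set that spans $\mathbb R^d$. Then with $\mathrm{poly}(d)$ such calls and operations we can find $d$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

**Lemma 3.3.** *Let $g_1,\dots,g_d\le\Lambda\omega_J$ be measures that we can evaluate, and let $\alpha>0$. With $\mathrm{poly}(N,d,\Lambda,1/\alpha)$ samples and operations we can construct functions $|\psi_j|\le1$ and signed measures $\sigma_j$, for $j\le d$, such that*

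$$\|\sigma_j\|\le2,\qquad|\sigma_j|\le\frac{2d\Lambda}\alpha\,\omega_J,\qquad\Big\|g_i-\sum_j\langle g_i,\psi_j\rangle\sigma_j\Big\|\le4d\alpha .$$

*Proof.* Write $\mathbf g=(g_i)_i$ and $z(\psi)=\langle\mathbf g,\psi\rangle\in\mathbb R^d$. For $t\in\mathbb R^d$ let $\psi_t=\operatorname{sign}(t\cdot\mathbf g)$, with $\operatorname{sign}0=1$. By Sauer's lemma there are at most $(|\Sigma|^{n}+1)^d$ such functions. So importance sampling from $\omega_J$, with a single sample set, gives estimates with $\|\hat z(\psi_t)-z(\psi_t)\|_\infty\le\alpha$ for all $t$.

Let $\mathcal S=\{\hat z(\psi_t)+\alpha s: t\in\mathbb R^d,\ s\in\{\pm1\}^d\}$. The maximum of the linear function $t$ over $\mathcal S$ is attained at $\hat z(\psi_t)+\alpha\operatorname{sign}t$. It is at least $\alpha\|t\|_1$, and at least $t\cdot z(\psi)$ for every $|\psi|\le1$. Hence the convex hull of $\mathcal S$ contains $[-\alpha,\alpha]^d$ and every such $z(\psi)$.

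Apply the result above to $\mathcal S$, and let $\mathbf B$ have the resulting points $\hat z(\psi_j)+\alpha s_j$ as columns. Then $\mathbf B^{-1}$ maps the convex hull into $[-2,2]^d$. So $\boldsymbol\sigma=\mathbf B^{-1}\mathbf g$ has $\|\sigma_j\|\le2$, and the entries of $\mathbf B^{-1}$ have size at most $2/\alpha$. Finally $\mathbf g=\mathbf B\boldsymbol\sigma$, and each $\mathbf B_{ij}$ is within $2\alpha$ of $\langle g_i,\psi_j\rangle$. □

**Lemma 3.4.** *We can compute functions $\pi^-_J$, bounded by $M_0=(N/\eta)^{O(1)}$, such that the kernel*

$$(\Pi^-T)(w)=\sum_{J\text{ left}}\ \sum_c\omega_J(c)\,\pi^-_J(w,c)\,T(c[w_J])\tag{4}$$

*has rows of norm $\lesssim1$ and satisfies $\|e_{Jvy}\Pi^--e_{Jvy}\|\le\eta^2$ for all left pieces $J$ and all $v,y$. There is a corresponding kernel $\Pi^+$ for right pieces.*

It is essential that the bound on the rows does not depend on $\eta$.

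*Proof.* Let $d=(n+1)|\Gamma|$. Fix a left piece $J$ and $y\in\Sigma^{|J|}$. For each left piece $J'\subseteq J$ and each $v\in\Gamma$, let $u$ be the part of $y$ outside $J'$, and put

$$g_{J'v}(c)=Q(c[uv])/m(u).$$

Here $m(u)=m_{JJ'v}(u)$ is a fixed estimate lying between the marginal $\sum_cQ(c[uv])$ and twice it. Thus $\|g_{J'v}\|\le1$ and $\sum_um(u)\le4$.

Call $J$ *open* at $c[y]$ if all these measures, of which there are at most $d$, satisfy $g_{J'v}(c)\le\Lambda\omega_J(c)$. For every $y$, the contexts at which $J$ is not open have $\omega_J$-mass at most $d/\Lambda$. Let $J(w)$ be the longest left piece open at $w$. If there is none, row $w$ of the kernel is zero.

For each $J$ and $y$, apply Lemma 3.3 to the restrictions $g^\circ_{J'v}$ of these measures to $\{c:J(c[y])=J\}$. Set

$$\pi^-_J(c[y],c')=\mathbf 1[J(c[y])=J]\ \sum_j\psi_j(c)\,\sigma_j(c')/\omega_J(c').$$

Rows have norm at most $2d$, and $|\pi_J^-|\le2d^2\Lambda/\alpha$. The kernel changes each measure $g^\circ_{J'v}\otimes\delta_y$ by at most $4d\alpha$ in norm.

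Now split $e_{J'vy'}$ according to $J(w)$. For $J\supseteq J'$, the part where $J(w)=J$ is $\sum_um(u)\,g^\circ_{J'v}\otimes\delta_{uy'}$. On the remaining part $J'$ is not open, so that part has mass at most $2|\Gamma|d/\Lambda$. The total change is therefore at most

$$16(n+1)d\alpha+2|\Gamma|d(1+2d)/\Lambda .$$

This is at most $\eta^2$ for $\Lambda=1/\alpha=N^{O(1)}/\eta^2$. The right-hand case is symmetric. □

Applying the right kernel to a left measure makes it smooth, in the following sense. With $\mathrm{Unif}$ the uniform distribution and sums over all pieces, put

$$\bar\Pi=1+|\Pi^-|+|\Pi^+|,\qquad\Omega=\sum_J\omega_J\otimes(R_{|J|}+\mathrm{Unif}),\qquad\xi=\Omega\bar\Pi+\sum_J\omega_J\otimes\Omega|_J .$$

Then $\|\xi\|\lesssim1$. Let $e=e_{Jvy}$ with $J$ a left piece. Every right piece $J'$ is disjoint from $J$, so $e|_{J'}\le2|\Gamma|\,\Omega|_{J'}$. With $M_1=2|\Gamma|M_0$, Equation 4 gives

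$$|e\Pi^+|\le M_0\sum_{J'\text{ right}}\omega_{J'}\otimes e|_{J'}\le M_1\xi .\tag{5}$$

The same holds with left and right exchanged.

### 3.4 Probes

A *probe* is a function $\Sigma^n\to[-1,1]$, with $n\le\bar L$, built by the following operations. Each operation may use its own cut.

1. The constant 1.
2. The function $e_{Jvy}\Pi^+/(M_1\xi)$ for a left piece $J$, or $e_{Jvy}\Pi^-/(M_1\xi)$ for a right piece $J$, where $y$ is drawn from $\mathbb F_{|J|}$.
3. The product of two probes.
4. Given a probe $\phi$, an interval $J$ and $v\in\Gamma\cup\{\lambda\}$, the function $c[v]\mapsto\phi(c[y])$, which is zero on strings not of this form. Here $y$ is drawn from $\mathbb F_{|J|}$, or is a specified letter when $|J|=1$.
5. Given a probe $\phi$ and a piece $J$, the function $w\mapsto\pi^\pm_J(w,c)\phi(c[w_J])/M_0$, the same function with $|\pi^\pm_J|$, or the function $y\mapsto\phi(c[y])$. Here $c$ is drawn from $\omega_J$.

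A *scheme* is a term in these operations with everything specified except the random strings $\mathbf s$. Its *size* is its number of operations. We write $\phi_{\mathbf s}$ for the resulting probe, and $\int d\mathbf s$ for summation against the product of the indicated measures. There are $N^{O(D)}$ schemes of size $O(D)$.

If the hypothesis is $t$-tractable, such a probe can be evaluated within $\alpha$ in time $t(N/\eta\alpha)^{O(D)}$. Only operation 2 needs comment. By Equation 4, the value $e\Pi^+(w)$ is a sum of terms $\omega_{J'}(w\setminus J')\,e|_{J'}(w_{J'})$, each multiplied by a conditional expectation of $\pi^+_{J'}$ under $e$. The value $\Omega|\Pi^\pm|(w)$ has the same form. The prefactors are at most $2|\Gamma|\xi(w)$ and can be estimated to relative error. The expectations can be estimated to additive error by conditional sampling.

**Definition 3.1.** The hypothesis *passes at level $\gamma$* if every scheme of size at most $3D+5$ on $\Sigma^n$, $1\le n\le\bar L$, satisfies

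$$\int|\langle\mathbb P_n-Q_n,\phi_{\mathbf s}\rangle|\,d\mathbf s\le\gamma\quad\text{and}\quad\int|\langle\mathbb F_n-R_n,\phi_{\mathbf s}\rangle|\,d\mathbf s\le\gamma .$$

The analysis uses a larger class of functions, which the learner never computes. A *test* with *window* $W\subseteq[n]$ and *weight* $M$ is a linear combination, with coefficients of total absolute value at most $M$, of functions

$$w\mapsto\int f(\mathbf s,w_W)\,\phi_{\mathbf s}(w)\,d\mathbf s,$$

where $f$ is arbitrary subject to $|f|\le1$. Its size is the largest size of its schemes. If the hypothesis passes, then a test with empty window and size at most $3D+5$ has inner product at most $M\gamma$, in absolute value, with $\mathbb P_n-Q_n$ and with $\mathbb F_n-R_n$.

**Lemma 3.5.** *Let $T$ be a test with window $W$ and weight $M$. The following are tests, of size greater by one.*

1. *Let $J$ be an interval and $v\in\Gamma\cup\{\lambda\}$. Let $|\beta|\le M'\mathbb F_{|J|}$, or let $\beta$ be a unit mass on a letter and $M'=1$. The function $T^{\beta,v}(c[v])=\sum_y\beta(y)T(c[y])$, zero elsewhere, has weight $MM'$. Its window is $W\setminus J$, with positions renumbered.*
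2. *The functions $\Pi^-T$ and $|\Pi^-|T$ have weight $(n+1)M_0M$. Their window is the part of $W$ to the left of the cut. The same holds for $\Pi^+$ on the right.*

*Proof.* For the first claim use operation 4. The string $y$ joins $\mathbf s$, and the density of $\beta/M'$ is absorbed into $f$. The letters $c[y]_W$ are determined by $y$ and the positions in $W\setminus J$. For the second claim use operation 5. The context $c$ joins $\mathbf s$, and $c[w_J]_W$ is determined by $c$ and $w_{W\cap J}$. □

### 3.5 Ambiguity

The next lemma takes the place of any assumption on ambiguity. It says that once the probes are passed, every defect is nearly the sum of its left and right projections.

**Lemma 3.6.** *There is a constant $C_0$ such that, if the hypothesis passes at level $\gamma\le(\eta/N)^{C_0}$, then on every cut every defect $H$ satisfies*

$$\|H-H\Pi^--H\Pi^+\|\lesssim\sqrt\eta .$$

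*Proof.* Take $\beta$ and $Y$ from Lemma 3.2. Write $Q*\beta=E^-+E^+$, where $E^-$ collects the left pieces, including the empty one. Then $H=Y-E^--E^+$. With $\Pi=1-\Pi^--\Pi^+$ we have $H\Pi=F+F_1-F_2$, where

$$F=E^-\Pi^++E^+\Pi^-,\qquad F_1=Y\Pi,\qquad F_2=E^-(1-\Pi^-)+E^+(1-\Pi^+).$$

Let $\omega^*$ be defined like $\omega_\emptyset$ with $\mathbb P$ in place of $Q$, and let $\Omega^*=\omega^*+\sum_J\omega_J\otimes\mathbb F_{|J|}$. Lemmas 3.2 and 3.4 give

$$\|F_1\|\lesssim\eta,\quad|F_1|\lesssim\Omega^*\bar\Pi,\qquad\|F_2\|\lesssim\eta^2,\quad|F_2|\lesssim\Omega^*\bar\Pi/\eta .\tag{6}$$

It remains to bound $F$. Put $h=F/\xi$ and $a=\langle\xi,h^2\rangle$. Since $|\beta_{Jv}|\lesssim\mathbb F_{|J|}/\eta$, operation 2 shows that $h$ is a test of size 1 with empty window and weight $(N/\eta)^{O(1)}$. Hence $\Pi h$ and $g=\bar\Pi h^2\ge0$ are also such tests, of size at most 4. For large $C_0$, passing has two consequences.

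First, Lemma 3.5 gives

$$|\langle H,\Pi h\rangle|=\Big|\sum_{J,v}\big\langle\Delta,(\Pi h)^{\beta_{Jv},v}\big\rangle\Big|\le\eta .$$

Second, in $\langle\Omega^*,g\rangle$ we may replace $\omega^*$ by $\omega_\emptyset$, using operation 4. We may also replace each $\mathbb F_{|J|}$ by $R_{|J|}$, using the last form of operation 5. The total error is at most $\eta$, so

$$\langle\Omega^*\bar\Pi,h^2\rangle\le2\langle\Omega\bar\Pi,h^2\rangle+\eta\le2a+\eta .$$

By Cauchy–Schwarz and Equation 6, for $j=1,2$,

$$\langle F_j,h\rangle^2\le\|F_j\|\,\langle|F_j|,h^2\rangle\lesssim\eta(2a+\eta).$$

Therefore

$$a=\langle F,h\rangle=\langle H,\Pi h\rangle-\langle F_1,h\rangle+\langle F_2,h\rangle\lesssim\sqrt{\eta(2a+\eta)} .$$

This gives $a\lesssim\eta$, and so $\|F\|\le\sqrt{\|\xi\|a}\lesssim\sqrt\eta$. □

### 3.6 Testability

**Theorem 3.1.** *There are $\eta=N^{-O(D)}$ and $\gamma=N^{-O(D^2)}$ with the following property. If the target satisfies Condition 3.1 and the hypothesis passes at level $\gamma$, then $\sum_{n\le L}\|\mathbb P_n-Q_n\|\le\epsilon$.*

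*Proof.* Let $M_2=(N/\eta)^{O(1)}$ be sufficiently large. For $0\le j\le D$, let $a_j$ be the supremum of $|\langle\Delta,T\rangle|$ over all tests $T$ on $\Sigma^n$, $1\le n\le L+jk$, such that:

- $\|T\|_\infty\le1$;
- the window is an interval of at most $L/2^j$ positions;
- the size is at most $3j+1$ and the weight is at most $M_2^j$.

Taking $T=\operatorname{sign}\Delta$ shows that $\|\mathbb P_n-Q_n\|\le a_0$ for $n\le L$. For $j=D$ the window is empty, so $a_D\le M_2^D\gamma$. We claim that

$$a_j\lesssim a_{j+1}+\sqrt\eta .\tag{7}$$

Let $T$ be a test in the definition of $a_j$, with window $W$. If $W$ is empty, then $T$ already counts towards $a_{j+1}$. Otherwise choose $i\in W$ with at most $|W|/2$ positions of $W$ on each side. Call an interval $J\ni i$ *inner* if it contains neither endpoint of $W$.

Start from the identity

$$\Delta(w)=H_{w_i}(w\setminus\{i\})+\sum\nolimits'_B\theta(B\to w_i)\Delta_B(w\setminus\{i\}).$$

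Take the inner intervals $J$ in order of length, and rewrite each $\Delta_B(w\setminus J)$ using the definition of $H_B$. The result is

$$\begin{aligned}\Delta(w)=H_{w_i}(w\setminus\{i\})&+\sum_{J\text{ inner}}\sum\nolimits'_AH_A(w\setminus J)\,\chi_{JA}(w_J)\\&+\sum_{J\ni i\text{ not inner}}\sum\nolimits'_A\Delta_A(w\setminus J)\,\chi_{JA}(w_J).\end{aligned}\tag{8}$$

Here $\chi_{JA}(y)$ is the probability that $A$ derives $y$ by a tree in which every nonterminal below the root, on the path to position $i$, is frequent and has an inner span. Thus $0\le\chi_{JA}\le I_A$, and Equation 3 applies to it. Pairing Equation 8 with $T$ gives $\lesssim1$ terms, of two kinds.

A term from the last sum equals $\sum_vx_{Av}\langle\Delta,T^{\chi_{JA},v}\rangle$. Since $J$ contains both $i$ and an endpoint of $W$, the new window $W\setminus J$ is an interval of at most $|W|/2$ positions.

Every other term has the form $\langle H,T'\rangle$, where $H$ is a defect and $T'=T^{\chi,\lambda}$. For the first summand of Equation 8, $\chi$ is a unit mass on a letter. We have $\|T'\|_\infty\le1$, and the window of $T'$ extends at most $|W|/2$ positions to each side of the cut. By Lemma 3.6, up to an error $\lesssim\sqrt\eta$ the term equals

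$$\sum_\pm\langle H,\Pi^\pm T'\rangle=\sum_\pm\sum_{J,v}\big\langle\Delta,(\Pi^\pm T')^{\beta_{Jv},v}\big\rangle .$$

By Lemma 3.5, each window on the right is one side of the window of $T'$ with a piece removed. It is again an interval of at most $|W|/2$ positions.

In both cases the strings grow by at most $k$ letters, the size by at most 3, and the weight by a factor of at most $M_2$. The new tests have supremum norm $\lesssim1$, because $\chi$, $\beta$ and the rows of $\Pi^\pm$ all have norm $\lesssim1$. Rescaling them proves Equation 7.

Iterating gives $a_0\le N^{O(D)}(\sqrt\eta+M_2^D\gamma)$, where the first factor does not depend on $\eta$. Choose first $\eta$ and then $\gamma\le(\eta/N)^{C_0}$ so that this is at most $1/N\le\epsilon/L$. □

## 4 Estimators

A failed probe suggests reweighting the hypothesis by that probe. But a probe evaluates the previous hypothesis at many other strings, so the cost of evaluation would grow exponentially with the number of updates. We need an estimator that learns from a probe and then discards it.

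Let $\gamma'=\gamma/4$, and let $\mu$ be one of the measures $\mathbb P_n$ or $\mathbb F_n$. The next theorem does not use Condition 3.1.

**Theorem 4.1.** *There is an algorithm that uses samples from $\mu$ to maintain an $N^{O(D^5)}$-tractable measure $\hat\mu$. Given oracle access to a function $|T|\le1$ with $|\langle\mu-\hat\mu,T\rangle|\ge\gamma'$, it revises its state using $N^{O(D^5)}$ operations and oracle calls. It makes at most $N^{O(D^4)}$ revisions in total.*

### 4.1 Balanced Decompositions

A *split* of a set $Z\subseteq[n]$ is a pair $(Z\cap J,Z\setminus J)$, with $J$ an interval, in which both parts have at most $2|Z|/3$ elements. The *scope tree* has root $[n]$. A node $Z$ with $|Z|\ge2$ has two children for each split, and singletons are leaves. Its height is at most $\bar D=\lceil\log_{3/2}\bar L\rceil=O(D)$. Put

$$K=4\bar L^2|V|,\qquad m_0=\gamma'/\big(40K(3K)^{\bar D}\big).$$

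Each node has at most $K$ splits.

For a leaf $Z$, let $\mathcal X_Z$ consist of all measures $X\le\mu|_Z$. For an internal node, let it consist of the measures $X\le\mu|_Z$ that are nonnegative combinations, with coefficients summing to at most $K/m_0$, of products $X_1\otimes X_2$. In each product, $X_i\in\mathcal X_{Z_i}$ for some split $(Z_1,Z_2)$.

**Lemma 4.1.** *Some sum of at most $K$ members of $\mathcal X_{[n]}$ is within $\gamma'/40$ of $\mu$.*

*Proof.* A *restricted marginal* on $Z$ is obtained as follows. Fix a sentence length at most $2\bar L$ and an offset for $Z$. Forbid some applications of productions, each specified together with its span and split point. Then take the marginal on $Z$ of the yields of the remaining trees. The measure $\mu$ is a sum of at most $K$ multiples of restricted marginals.

Let $X\le\mu|_Z$ be a multiple of a restricted marginal, and let $Z$ have height $j$. We show by induction that some $X^\circ\le X$ in $\mathcal X_Z$ has $\|X-X^\circ\|\le(3K)^jm_0$. This is trivial for leaves.

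In each derivation tree, descend from the root to the child that covers more of $Z$, breaking ties to the left. Stop at the first node that covers at most $2|Z|/3$ positions of $Z$. Its span $J$ defines a split. Partition the trees by $J$ and the label of this node, giving at most $K$ classes.

Each class is obtained by forbidding the applications that would select a different node. Within a class, the parts of the tree inside and outside the selected node are independent. So a class of mass $m$ contributes $X_1\otimes X_2/m$, where its marginals $X_i\le\mu|_{Z_i}$ are again multiples of restricted marginals.

Drop the classes with $m<m_0$, and replace the others by $X_1^\circ\otimes X_2^\circ/m$. The loss is at most $K\big(m_0+2(3K)^{j-1}m_0\big)\le(3K)^jm_0$. □

### 4.2 The State of the Estimator

For a small $\alpha$, put

$$\Lambda=\alpha^{-5},\qquad\zeta=2+\ln(2\Lambda),\qquad\tau_j=(7\zeta^2K/m_0)^j\alpha .$$

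Since $\zeta$ is logarithmic in $1/\alpha$, we can choose $\alpha=N^{-O(D^3)}$ so that $\zeta\ge3$, $K\tau_{\bar D}\le\gamma'/40$ and $2K|\Sigma|\zeta^2\alpha\le1$.

The estimator keeps one growing circuit, with arithmetic gates, comparisons and tables on single letters. A function is *explicit* if a gate computes it. The circuit never contains a call to the oracle.

Each node $Z$ of the scope tree holds an explicit function $q_Z>0$ on $\Sigma^Z$, initially 1. At a leaf, let $\nu_Z$ be the uniform distribution. At an internal node, let $\nu_Z$ be the average of $\bar\nu_{Z_1}\otimes\bar\nu_{Z_2}$ over the splits. Here

$$\bar\nu_Z=(1+q_Z)\nu_Z/\zeta,\qquad U_Z=\{q_Z<\Lambda\},\qquad\tilde\mu_Z=\mathbf 1_{U_Z}\,q_Z\,\nu_Z .$$

The estimate is $\hat\mu=\tilde\mu_{[n]}+(\gamma'/4)\nu_{[n]}$. We omit the subscript $Z$ when it is clear.

To *compare a quantity with $b$*, we estimate it within $b/4$ and call it *large* if the estimate has absolute value at least $3b/4$. A large quantity has size at least $b/2$, and its sign, written $\pm$ below, is known. Any other quantity has size at most $b$.

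**Check$(Z,h)$**, for an explicit $|h|\le1$, compares $\langle\mathbf 1_U\mu|_Z-\tilde\mu,h\rangle$ with $\alpha^2$. If it is large, Check makes a *revision*. It multiplies $q_Z$ by $1\pm\alpha^2\mathbf 1_Uh/4$, resets $q$ to 1 at all proper ancestors of $Z$, and abandons all pending calls.

**Lemma 4.2.** *At all times $\|\nu_Z\|,\|\bar\nu_Z\|\le1$ and $\|q_Z\nu_Z\|\le\zeta-1$. There are at most $N^{O(D^4)}$ revisions.*

*Proof.* Use induction on the height, so that $\|\nu\|\le1$. Between resets of $Z$, the measure $\nu$ is fixed. The potential $\Phi=\langle\mu|_Z,\ln q\rangle-\|q\nu\|$ starts at no less than $-1$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, each revision at $Z$ raises it by at least $\alpha^4/16$. Since $q\le2\Lambda$, we have $\Phi\le\ln(2\Lambda)-\|q\nu\|$.

This proves the bounds on the masses, and shows that $Z$ is revised at most $16\zeta/\alpha^4$ times between resets. Resets are caused only by revisions of descendants, so the total is $(K/\alpha)^{O(\bar D)}$. □

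### 4.3 Making Functions Explicit

Two mutually recursive procedures take oracles for functions with values in $[-1,1]$.

**Copy$(Z;g_1,\dots,g_m)$** starts with $\tilde g_0=1$ and $\tilde g_1=\dots=\tilde g_m=0$. It looks for $s\ge1$ and a function $h$ in one of two ways:

- Search$(Z,(g_s-\tilde g_s)/2)$ returns $h$.
- For some $t\ge0$, the quantity $\langle\tilde\mu,(g_s-\tilde g_s)\tilde g_t\rangle$ is large when compared with $\alpha^2$. Then $h=\pm\mathbf 1_Uq\tilde g_t/\Lambda$.

If it finds them, it replaces $\tilde g_s$ by $\tilde g_s+\alpha^8h$, clipped to $[-1,1]$, and looks again. When it finds none, it calls Check$(Z,\tilde g_s\tilde g_t)$ for all $s,t\ge0$, calls Search$(Z,1-\mathbf 1_U)$, and returns $\tilde g_0,\dots,\tilde g_m$.

**Search$(Z,g)$**, at a leaf, returns the table of $\operatorname{sign}g$ if $\max|g|>\alpha$, and otherwise returns *none*. At an internal node it does the following for each split, with $m=(N/\alpha)^{O(1)}$.

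1. Draw $m$ strings $u$ from $\mu|_{Z_2}$, and run Copy at $Z_1$ on the functions $g(\cdot,u)$. A failed draw gives the zero function.
2. Draw $m$ strings $u$ from the normalization of $\bar\nu_{Z_1}$, and run Copy at $Z_2$ on the functions $g(u,\cdot)$.
3. For each output $a$ of the first call and $b$ of the second, compare $\langle a\tilde\mu_{Z_1}\otimes b\tilde\mu_{Z_2},g\rangle$ with $\alpha^3$. If it is large, return $h=\pm(a\tilde\mu_{Z_1}\otimes b\tilde\mu_{Z_2})/(K\zeta^2\nu_Z)$.

If no split succeeds, it returns *none*.

Any $h$ returned by Search is explicit and satisfies $|h|\le1$ and $\langle\nu,hg\rangle\ge\alpha^4$. Hence every step of Copy has $\langle\nu,h(g_s-\tilde g_s)\rangle\ge\alpha^8$, and lowers $\langle\nu,(g_s-\tilde g_s)^2\rangle$ by at least $\alpha^{16}$. So Copy takes at most $m\alpha^{-16}$ steps. Its last call to Search cannot return a function, because $\langle\nu,1-\mathbf 1_U\rangle\le\zeta/\Lambda<\alpha^4$.

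**Lemma 4.3.** *Let $Z$ have height at most $j$, let $X\in\mathcal X_Z$, and suppose that no revision interrupts the call.*

1. *If Search$(Z,g)$ returns none, then $|\langle X,g\rangle|\le\tau_j$.*
2. *When Copy returns, there is $f=\sum_tc_t\tilde g_t$ with $\sum_t|c_t|\le1/\alpha$ and $\langle\tilde\mu,f^2\rangle\le5$, such that $\hat X=f\tilde\mu$ satisfies $|\langle X-\hat X,g_s\rangle|\le6\tau_j$ for all $s$.*

*Proof.* The first claim is clear at leaves. We show that it implies the second claim at the same node, and that the second claim at the children implies the first at the parent.

Write $X=x\,\mu|_Z$ with $0\le x\le1$, and work in $L^2(\mathbf 1_U\mu|_Z)$. Start with $f=0$. While the inner product of $x-f$ with some $\tilde g_s$ exceeds $\alpha$ in size, add $\pm\alpha\tilde g_s$ to $f$. Each step lowers the squared norm of $x-f$ by at least $\alpha^2$. So at the end $\sum|c_t|\le1/\alpha$, and $f$ has norm at most 2. The calls to Check give $\langle\tilde\mu,f^2\rangle\le4+1$.

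Now consider the sequence

$$\langle X,g_s\rangle,\quad\langle X,\tilde g_s\rangle,\quad\langle\mathbf 1_UX,\tilde g_s\rangle,\quad\langle\mathbf 1_U\mu|_Z,f\tilde g_s\rangle,\quad\langle\tilde\mu,f\tilde g_s\rangle,\quad\langle\tilde\mu,fg_s\rangle .$$

The first two differences are at most $2\tau_j$ and $\tau_j$, by the first claim. The other three are each at most $\alpha$, by the choice of $f$, the calls to Check, and the stopping rule of Copy respectively. This proves the second claim.

Next let $Z$ be internal, put $\tau=\tau_{j-1}$, and take $X_i\in\mathcal X_{Z_i}$ for some split. Let $\hat X_i$ be given by the second claim, and put $X_i'=X_i-\hat X_i$. Then $\|X_i'\|\le1+\sqrt{5\zeta}\le2\zeta$.

By Hoeffding's inequality, the sample in step 1 estimates $\sum_u\mu|_{Z_2}(u)g(z,u)g(z',u)$ within $\alpha^2$ for all pairs $z,z'$. Therefore

$$\sum_u\mu|_{Z_2}(u)\,\langle X_1',g(\cdot,u)\rangle^2\le36\tau^2+\alpha^2\|X_1'\|^2\le9\zeta^2\tau^2 .$$

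Since $X_2\le\mu|_{Z_2}$, this gives $|\langle X_1'\otimes X_2,g\rangle|\le3\zeta\tau$. In the same way,

$$\sum_u\bar\nu_{Z_1}(u)\,\langle X_2',g(u,\cdot)\rangle^2\le9\zeta^2\tau^2 .$$

Since $\tilde\mu_{Z_1}\le\zeta\bar\nu_{Z_1}$, Cauchy–Schwarz gives $|\langle\hat X_1\otimes X_2',g\rangle|\le3\zeta\tau\sqrt{5\zeta}$. As step 3 found nothing, $|\langle\hat X_1\otimes\hat X_2,g\rangle|\le\alpha^{-2}\alpha^3$.

Adding the three bounds gives $|\langle X_1\otimes X_2,g\rangle|\le7\zeta^2\tau$. The definition of $\mathcal X_Z$ now yields the first claim. □

*Proof of Theorem 4.1.* Given $T$, call Copy$([n];T)$. Suppose it returns $\tilde T$ without a revision. By Lemmas 4.1 and 4.3, the answer *none* from Search$([n],g)$ implies $|\langle\mu,g\rangle|\le\gamma'/20$. So $\langle\mu,T\rangle$ is within $3\gamma'/20$ of $\langle\mathbf 1_U\mu,\tilde T\rangle$. By Check and the stopping rule, applied with $\tilde g_0=1$, the latter is within $2\alpha^2$ of $\langle\tilde\mu,T\rangle$. Hence

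$$|\langle\mu-\hat\mu,T\rangle|\le3\gamma'/20+2\alpha^2+\gamma'/4<\gamma',$$

a contradiction. So every call ends in a revision, and Lemma 4.2 bounds their number.

The recursion has depth $O(D)$ and branching $(N/\alpha)^{O(1)}$. Over the whole run there are thus $N^{O(D^4)}$ procedure calls, and the circuit has $N^{O(D^4)}$ gates. Every oracle passed down is evaluated using the circuit and at most one call to $T$.

It remains to check tractability, which also supplies the samples and estimates used in the procedures. For a partial assignment $z$, the marginal $\nu_Z(z)$ is an average of products of marginals at the children. Moreover

$$\bar\nu_Z(z)=\nu_Z(z)\,\mathbb E_{\nu_Z}[1+q_Z\mid z]/\zeta .$$

Since $1\le1+q_Z\le3\Lambda$, sampling estimates this expectation to relative error. Accuracy $\alpha'$ at a node needs $(N\Lambda/\alpha')^{O(1)}$ marginals at its children, each to accuracy $\alpha'/(N\Lambda)^{O(1)}$. The total cost is

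$$(N\Lambda)^{O(D^2)}(\alpha')^{-O(D)}=N^{O(D^5)}(\alpha')^{-O(D)}.$$

The same argument applies to $\hat\mu$, whose density with respect to $\nu_{[n]}$ lies in $[\gamma'/4,2\Lambda]$. □

### 4.4 Definition of the Algorithm

**Algorithm A: PCFG distribution learner.**

1. For each $1\le n\le\bar L$, start estimators for $\mathbb P_n$ and $\mathbb F_n$. Call their current estimates $Q_n$ and $R_n$.
2. Estimate the mass of each within a factor $1\pm1/10$. If one result exceeds $3/2$, give the function $T=1$ to that estimator and repeat this step.
3. For each scheme of size at most $3D+5$, draw $N^{O(1)}/\gamma$ probes. Replace each by a fixed $[-1,1]$-valued approximation $T$ within $\gamma/100$. Estimate $\langle\mathbb P_n-Q_n,T\rangle$ and $\langle\mathbb F_n-R_n,T\rangle$ within $\gamma/100$.
4. If one of these estimates exceeds $\gamma/3$ in size, give $T$ to the corresponding estimator and go to step 2.
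5. Return $Q_1,\dots,Q_L$.

**Theorem 4.2.** *For every PCFG that satisfies Condition 3.1, Algorithm A uses $N^{O(\log^5L)}$ sentences and operations, and with probability at least $1-\delta$ returns $Q$ such that*

$$\sum_{|w|\le L}|\mathbb P(w)-Q(w)|\le\epsilon .$$

*Within the same time bound, $Q$ can be evaluated, and its normalization can be sampled to total variation error $\epsilon$.*

*Proof.* Whenever step 3 is reached, all masses are at most 2. Every function given to an estimator has discrepancy at least $\gamma/4$. So by Theorem 4.1 there are $N^{O(D^4)}$ rounds, each costing $N^{O(D^5)}$.

Suppose the current hypothesis does not pass at level $\gamma$. Discrepancies are at most 3, so a probe drawn from a violated scheme has discrepancy at least $\gamma/2$ with probability at least $\gamma/6$. Allowing for approximate sampling, this probability is at least $\gamma/7$. Step 3 therefore finds such a probe, and the algorithm continues. Hence the returned hypothesis passes, and Theorem 3.1 applies. □

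If $L$ is at least the expected sentence length divided by $\epsilon$, then by Markov's inequality the error over all of $\Sigma^*$ is at most $2\epsilon$.

## 5 Strong Learning

Clark and Fijalkow (2020) express each parameter as an infimum of ratios of sentence probabilities. Theorem 4.2 lets us evaluate those ratios on sentences that have never been observed.

Assume, as they do, that the grammar is anchored and that $S$ occurs on no right-hand side. For a terminal $d$, and anchors $b,b'$ of $B,C$, we always have

$$\begin{aligned}\mathbb P(c[d])&\ge O_A(c)\,\theta(A\to d),\\ \mathbb P(c[bb'])&\ge O_A(c)\,\theta(A\to BC)\,\theta(B\to b)\,\theta(C\to b').\end{aligned}\tag{9}$$

Call $c$ a *witness* for $A\to d$ or $A\to BC$ if the corresponding inequality is an equality. This does not depend on the choice of anchors.

**Condition 5.1.** The grammar has *margin $\rho$ at length $L$* if two things hold. Every production in it has probability at least $\rho$. For every possible production with left-hand side $A$, present or absent, the witnesses of length at most $L-2$ satisfy $\sum_cO_A(c)\ge\rho$.

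Every grammar in the class of Clark and Fijalkow has a positive margin at some length, since the proofs of their Lemmas 3.1 and 3.4 supply witnesses with $O_A(c)>0$. Their estimator needs one particular witness to recur. The margin concerns only the total weight of the witnesses, each of which may be exponentially rare.

**Theorem 5.1.** *Under Condition 5.1, using $\big(L|\Sigma|\log_2(2/\delta)/\rho\epsilon\big)^{O(\log^5L)}$ sentences and operations, we can construct a weighted grammar with the following properties, with probability $1-\delta$. Its CFG is isomorphic to that of the target. It gives every labeled tree with yield of length at most $L$ a score within a factor $1\pm\epsilon$ of its probability.*

*Proof.* Run Algorithm A with $\Gamma=\Sigma$, $\kappa=1/\rho$, confidence $\delta/3$, and an accuracy $\epsilon_1$ fixed below. Draw $m$ fresh sentences. For each terminal, record its contexts of length at most $L-2$, and discard terminals that have none.

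If $A\to d$ is present, then a sentence contains $d$ in a witness for any given production of $A$ with probability at least $\rho^2/L$. So for polynomial $m$, with probability $1-\delta/3$, all these events occur in the sample.

Let $\epsilon_2=\epsilon\rho^3/(40L)$. Call an occurrence $c[d]$ bad if $|\Delta(c[u])|>\epsilon_2\mathbb P(c[d])$ for some $u$ of length 1 or 2. Since $\sum_c|\Delta(c[u])|\le L\epsilon_1$, a sentence contains a bad occurrence with probability at most $2|\Sigma|^3L\epsilon_1/\epsilon_2$. For polynomially small $\epsilon_1\le\epsilon_2$, with probability $1-\delta/3$ the sample contains none.

Let $r(d,u)$ be the minimum of $\mathbb P(c[u])/\mathbb P(c[d])$ over the recorded contexts of $d$, and let $\hat r(d,u)$ be the same minimum for $Q$. Then

$$\frac{r-\epsilon_2}{1+\epsilon_2}\le\hat r\le\frac{r+\epsilon_2}{1-\epsilon_2}.$$

So we can distinguish $r=0$ from $r\ge\rho^3$, and in the second case $\hat r$ has relative error at most $\epsilon/(10L)$.

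Let $V(d)$ be the set of nonterminals that produce $d$. If $V(d)\subseteq V(d')$, then $r(d,d')\ge\rho$ by Equation 1. Otherwise a witness for an absent production $A\to d'$, with $A\in V(d)$, gives $r(d,d')=0$. We therefore know the inclusion order of the sets $V(d)$, and its minimal classes are the classes of anchors.

Choose one anchor $a_A$ in each class, and write $p_A=\theta(A\to a_A)$. The start symbol is the one with $Q(a_A)\ge\rho/2$. By Equation 9 and the recorded witnesses,

$$r(a_A,d)=\theta(A\to d)/p_A,\qquad r(a_A,a_Ba_C)=\theta(A\to BC)\,p_Bp_C/p_A .$$

These values are either zero or at least $\rho^3$, so they identify the productions. Their product over a tree telescopes to the probability of the tree divided by $p_S$. Use the values $\hat r$ as weights, and multiply those of $S$ by $Q(a_S)$. The score of a tree then has at most $2L$ factors, each with relative error at most $\epsilon/(10L)$. □

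## 6 Applicability to Natural Language

Condition 3.1 addresses three limitations that Clark and Fijalkow (2020) point out. First, their synthetic grammars contain every production and so are not anchored. The lexical matrices of these grammars have full rank with probability one, so Theorem 4.2 applies to them.

Second, some categories, such as the English expletives, contain only ambiguous words. The coefficients $x_{Av}$ may be negative, so the other uses of such a word can be subtracted.

Third, clausal categories rarely yield a single word. If a phrase $v$ always occurs as a constituent labeled $A$, then $O_A(c)=\mathbb P(c[v])/I_A(v)$. Taking $\Gamma$ to be all strings of length at most $k$ keeps the running time quasi-polynomial for $k$ polylogarithmic in $L$, without the phrases being known.

The exponent is far too large for practical use. We also retain the assumption that the data come exactly from a PCFG.

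## 7 Discussion and Conclusion

The closest earlier work is that of Clark and Fijalkow (2020), who adapted anchors from Stratos et al. (2016). The ratio formula and the selection of anchors in Section 5 are theirs. Clark (2021a,b) extends their consistency result to other normal forms and to some multiple context-free grammars.

Earlier finite-sample results restrict how constituents combine or require further distributional properties. They include the learners of Clark (2006) and Shibata and Yoshinaka (2016), the restricted parsing models of Hsu, Kakade, and Liang (2012), and the random layered grammars of Parley et al. (2026). We know of no earlier subexponential-time guarantee in total variation for anchored PCFGs with arbitrary binary productions.

For hidden Markov models, polynomial time is possible when both the emission and the transition matrices are well conditioned (Mossel and Roch, 2005; Hsu, Kakade, and Zhang, 2012). Golowich et al. (2023) obtain quasi-polynomial algorithms from a condition on emissions alone, by showing that the distant past can be forgotten. An anchored PCFG need not forget, since it can generate palindromes, and Lemma 3.6 plays the corresponding role here.

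Several of our tools are borrowed. The decomposition in Lemma 4.1 follows Hyafil (1979), and Gore et al. (1997) used depth reduction to sample from context-free languages in quasi-polynomial time. The loop in Copy is the regularity argument of Frieze and Kannan (1999) and Trevisan et al. (2009). Search is in the spirit of Goldreich and Levin (1989). The spanners of Awerbuch and Kleinberg (2008) were used for sequence models with conditional queries by Liu and Moitra (2024), who also combine them with importance sampling.

Two questions remain open. We have not tried to optimize the exponent $\log^5L$, and we do not determine the best one. Also, outside Condition 5.1 our hypothesis is a circuit, and we do not know whether a small PCFG for the same distribution can be found equally fast.
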